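\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=2.7cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spn}{span}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Rd}{\mathbb{R}^d}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\I}{I_N^*}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bfu}{\mathbf{f}}

\title{Subspace-Search Elimination for Convex Minimization:\\ a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

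\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Drori and Taylor behind the subspace-search elimination procedure. The theorem states that a) each feasible point of a certain dual semidefinite program certifies a worst-case bound for a whole family of first-order methods, and b) the best such bound is exactly the worst-case accuracy of a greedy method resembling conjugate gradients. Part a) is weak duality. We reduce part b) to two observations: one orthogonal projection turns any primal feasible point into a run of the greedy method, and averaging the truncations of a single run gives a Slater point. The proof covers every function class in the original statement, and its non-degeneracy assumption involves $N+1$ iterations instead of $2N+1$.
\end{abstract}

\section{Introduction}

First-order methods are the usual choice for large convex problems because their iterations are cheap. The cheapest ones combine past gradients using coefficients fixed in advance. At the other extreme, one can minimize the objective over the span of all past gradients at every iteration. This greedy method is seldom practical, but it is a natural benchmark.

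Drori and Taylor~\cite{DT} showed that, as far as the worst case is concerned, the subspace searches can be eliminated. The multipliers that certify a bound for the greedy method define a family of methods obeying the same bound~\cite[Theorem~4]{DT}. The best certified bound equals the true worst case of the greedy method~\cite[Theorem~3]{DT}. Finally, the family contains a fixed-step method when certain multipliers are nonzero~\cite[Corollary~1]{DT}.

In this note, we prove these statements together by a shorter argument. The only outside result needed is the textbook theorem on the existence of Lagrange multipliers, on which the original proof also relies.

\subsection{Related works}

We mention only the works closest to the proof.

\subsubsection{Links with earlier proofs}

The proof in~\cite{DT} uses six lemmas (Lemmas~1, 2 and 5--8 there). It passes through several formulations of the worst-case problem, and then aggregates constraints to reach a second semidefinite program (SDP), which describes the new methods. A one-step instance of the idea, for exact line search, appears in de Klerk et al.~\cite[Section~4.1]{KGT}.

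The simplest account we know is that of Goujaud et al.~\cite[Section~4]{GDT}, who read the guarantee for the family directly from the Lagrangian. Our proof of that part is the same, and we claim no novelty for it. Their account does not prove tightness: it refers to~\cite{DT} for the exactness of the relaxation, and discusses Slater's condition only in general terms. We know of no proof of tightness in this generality other than the one in~\cite{DT}, and this is the part that we simplify.

\subsubsection{Links with duality in performance estimation}

Performance estimation is due to Drori and Teboulle~\cite{DTe}, and its exact form, based on interpolation and Gram matrices, to Taylor et al.~\cite{THG}. Strong duality has been established for fixed-step methods on particular classes, see for example~\cite{THG}, \cite[Lemma~1.1]{ZG1} and~\cite[Proposition~2.2]{GJP}. There, the iterates can be eliminated from the Gram matrix and explicit members of the class are at hand. Neither is true in the present setting. The elimination procedure itself has recently been extended to inexactly smooth functions~\cite{ZG2}, and shown to generate all optimal fixed-step subgradient methods~\cite{ZG1}.

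\subsection{Paper organization and main contributions}

Section~\ref{sec:def} collects the definitions. Section~\ref{sec:gfom} introduces the greedy method, one primal-dual pair of SDPs, and the two lemmas on which tightness rests.
\begin{itemize}
\item Lemma~\ref{lem:proj} turns a primal feasible point into a run. The idea of discarding components orthogonal to the gradients comes from~\cite[Lemma~5]{DT}, where the iterates and the minimizer are decomposed differently and distances are compared case by case. Applying one projection to all points removes these computations.
\item Lemma~\ref{lem:slater} builds a Slater point by averaging runs that jump to the minimizer. Averaging feasible matrices to increase the rank is a standard device, but we have not seen these truncated runs used before. They replace the subsampled run of~\cite[Lemma~6]{DT}, need a weaker hypothesis, and also handle runs for which subsampling gives a singular matrix.
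\end{itemize}
Section~\ref{sec:ssep} deduces the theorem and gives an example, and Section~\ref{sec:ccl} concludes. The two lemmas are proved in Appendices~\ref{app:proj} and~\ref{app:slater}.

\subsection{Notations}

Throughout, $\cF$ is a class of closed, convex and proper functions on $\Rd$, and $N\in\mathbb{N}$ and $R_x\geq0$ are fixed. We write $f_*$ for the minimal value of $f$, $\I:=\{*,0,\dots,N\}$, and $\val(\cdot)$ for the optimal value of a problem. Inner products and norms are Euclidean. We set $u\odot v:=\frac12(uv^\top+vu^\top)$ and, for a symmetric matrix $G$,
\[
\inner{u}{v}_G:=u^\top Gv=\Tr\bigl(G(u\odot v)\bigr).
\]

\section{Basic definitions}\label{sec:def}

The following three notions are those of~\cite{DT}.

\begin{definition}
An \emph{input} is a pair $(f,x_0)\in\cF\times\Rd$ such that $f$ has a minimizer $x_*$ with $\norm{x_0-x_*}\leq R_x$. Given an input, $x_*$ always denotes such a minimizer.
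\end{definition}

\begin{definition}
A finite family of triplets $\{(x_i,g_i,f_i)\}_{i\in I}$, not necessarily distinct, is \emph{$\cF$-interpolable} if some $f\in\cF$ has $f(x_i)=f_i$ and $g_i\in\partial f(x_i)$ for every $i\in I$.
\end{definition}

\begin{definition}
The class $\cF$ is \emph{contraction-preserving} if an $\cF$-interpolable family remains so whenever its points $x_i$ are replaced by points $\hat x_i$ with
\begin{equation}\label{eq:contr}
\norm{\hat x_i-\hat x_j}\leq\norm{x_i-x_j},\qquad
\inner{g_j}{\hat x_i-\hat x_j}=\inner{g_j}{x_i-x_j},\qquad i,j\in I.
\end{equation}
\end{definition}

We also recall the multiplier theorem under Slater's condition. Affine constraints need not hold strictly.

\begin{theorem}[{\cite[Theorem~28.2]{Rock}}]\label{thm:mult}
Let $C$ be a convex subset of a finite-dimensional space, and let $\varphi,p_k,q_l$ be finitely many affine functions. Suppose that
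\[
v:=\sup\{\varphi(z): z\in C,\ p_k(z)\leq0\text{ and }q_l(z)=0\text{ for all }k,l\}
\]
is finite and that some feasible point lies in the relative interior of $C$. Then there are $\mu_k\geq0$ and $\nu_l\in\real$ such that
$v=\sup_{z\in C}\{\varphi(z)-\sum_k\mu_kp_k(z)-\sum_l\nu_lq_l(z)\}$.
\end{theorem}

\section{Analysis of the greedy first-order method}\label{sec:gfom}

The benchmark method is as follows, where $V_i:=\spn\{g_0,\dots,g_{i-1}\}$.

\begin{framed}
\noindent\textbf{Greedy first-order method (GFOM)}
\begin{itemize}
\item[] Input: $f\in\cF$ and $x_0\in\Rd$. Pick $g_0\in\partial f(x_0)$.
\item[] For $i=1,2,\dots$: pick a minimizer $x_i$ of $f$ over $x_0+V_i$, and $g_i\in\partial f(x_i)$ with $g_i\perp V_i$.
\end{itemize}
\end{framed}

Any valid sequence of choices is called a \emph{run}. As in~\cite{DT}, the worst case of GFOM is taken over inputs and runs:
\[
W_N:=\sup\{f(x_N)-f_*:\ x_0,\dots,x_N\text{ is a run on an input }(f,x_0)\}.
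\]
Points $x_i$ with subgradients $g_i\in\partial f(x_i)$ form a run if and only if
\begin{equation}\label{eq:run}
x_i\in x_0+V_i\quad\text{and}\quad g_i\perp V_i\qquad\text{for every }i\geq1.
\end{equation}
Indeed, these conditions give $f(x)\geq f(x_i)+\inner{g_i}{x-x_i}=f(x_i)$ for all $x\in x_0+V_i$.

\subsection{A semidefinite bound and its dual}

This subsection recalls the objects in the statement of the theorem. To a family $\{(x_i,g_i,f_i)\}_{i\in\I}$ with $g_*=0$, associate
\begin{equation}\label{eq:gram}
\begin{gathered}
P=[\,g_0\ \cdots\ g_N\mid x_1-x_0\ \cdots\ x_N-x_0\mid x_*-x_0\,]\in\real^{d\times(2N+2)},\\
G=P^\top P,\qquad F=(f_0,\dots,f_N,f_*)^\top.
\end{gathered}
\end{equation}
Let $\bg_i$, $\bx_i$ and $\bfu_i$ be the coordinate vectors that select the column $g_i$ of $P$, the column $x_i-x_0$ of $P$, and the entry $f_i$ of $F$.

\begin{assumption}\label{a:ic}
There are finitely many affine functions $c_k(G,F)=\Tr(A_kG)+a_k^\top F+b_k$, $k\in K$, such that a family as above is $\cF$-interpolable exactly when $c_k(G,F)\leq0$ for all $k\in K$. Without loss of generality, the matrices $A_k$ are symmetric.
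\end{assumption}

The primal problem, with the name of each multiplier on the right, is
\begin{equation}\tag{P}\label{P}
\begin{aligned}
\sup_{G\succeq0,\,F}\quad &F^\top(\bfu_N-\bfu_*)\\
\text{subject to:}\quad
&c_k(G,F)\leq0, &&k\in K, &&:\alpha_k\\
&\inner{\bg_i}{\bg_j}_G=0, &&0\leq j<i\leq N, &&:\beta_{i,j}\\
&\inner{\bg_i}{\bx_j}_G=0, &&1\leq j\leq i\leq N, &&:\gamma_{i,j}\\
&\inner{\bx_*}{\bx_*}_G-R_x^2\leq0. && &&:\tau
\end{aligned}
\end{equation}
For $\lambda=(\alpha,\beta,\gamma,\tau)$, put $\bd_i:=\sum_{j=0}^{i-1}\beta_{i,j}\bg_j+\sum_{j=1}^{i}\gamma_{i,j}\bx_j$. The Lagrangian of~\eqref{P} is
\begin{equation}\label{eq:lagr}
\begin{aligned}
\mathcal{L}_\lambda(G,F)&:=F^\top(\bfu_N-\bfu_*)-\sum_{k\in K}\alpha_kc_k(G,F)-\sum_{i=1}^N\inner{\bg_i}{\bd_i}_G-\tau\bigl(\inner{\bx_*}{\bx_*}_G-R_x^2\bigr)\\
&\phantom{:}=\omega_\lambda+r_\lambda^\top F-\Tr(Z_\lambda G),
\end{aligned}
\end{equation}
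where
\begin{gather*}
\omega_\lambda=\tau R_x^2-\sum_{k\in K}\alpha_kb_k,\qquad
r_\lambda=\bfu_N-\bfu_*-\sum_{k\in K}\alpha_ka_k,\\
Z_\lambda=\sum_{k\in K}\alpha_kA_k+\sum_{i=1}^N\bg_i\odot\bd_i+\tau\,\bx_*\odot\bx_*.
\end{gather*}
The second line of~\eqref{eq:lagr} shows that
\begin{equation}\label{eq:sup}
\sup_{G\succeq0,\,F}\mathcal{L}_\lambda(G,F)=
\begin{cases}
\omega_\lambda&\text{if }r_\lambda=0\text{ and }Z_\lambda\succeq0,\\
+\infty&\text{otherwise.}
\end{cases}
\end{equation}
The dual problem, called (dual-PEP-GFOM) in~\cite{DT}, is therefore
\begin{equation}\tag{D}\label{D}
\inf_\lambda\ \{\omega_\lambda:\ \alpha\geq0,\ \tau\geq0,\ r_\lambda=0,\ Z_\lambda\succeq0\}.
\end{equation}

\subsection{Projection and truncation}

Problem~\eqref{P} keeps the orthogonality relations implied by~\eqref{eq:run}, but drops the condition $x_i\in x_0+V_i$. The first lemma says that nothing is lost.

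\begin{lemma}\label{lem:proj}
Let $\cF$ be contraction-preserving and satisfy Assumption~\ref{a:ic}, and let $d\geq2N+2$. Then $\val\eqref{P}\leq W_N$.
\end{lemma}

The dropped condition is restored by projecting all points, including $x_*$, onto the span of the gradients. See Appendix~\ref{app:proj}.

We next need a feasible point with $G\succ0$. For $N\geq1$, no run provides one, since its steps are combinations of its gradients. However, \eqref{P} also allows a sequence to jump to the minimizer at any time, because a zero gradient is orthogonal to everything. Given a run and $0\leq m\leq N$, define its \emph{truncation} $S_m$ as the family indexed by $\I$ whose $i$th triplet is
\[
(x_i,g_i,f(x_i))\quad\text{for }0\leq i\leq m,\qquad\qquad
(x_*,0,f_*)\quad\text{for }m<i\leq N\text{ and for }i=*.
\]
Let $P_m,G_m,F_m$ be associated with $S_m$ by~\eqref{eq:gram}.

\begin{lemma}\label{lem:slater}
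Let $\cF$ satisfy Assumption~\ref{a:ic}, and consider a run on an input such that $x_{N+1}$ is not optimal. Then
$(\bar G,\bar F):=\frac{1}{N+1}\sum_{m=0}^N(G_m,F_m)$ is feasible for~\eqref{P}, and $\bar G\succ0$.
\end{lemma}

The reason is that no linear relation among the columns of $P$ survives all the truncations. See Appendix~\ref{app:slater}.

\section{The subspace-search elimination theorem}\label{sec:ssep}

We can now state and prove the main result.

\begin{theorem}[{cf.~\cite[Theorems~3 and~4]{DT}}]\label{thm:main}
Let $\cF$ satisfy Assumption~\ref{a:ic}.
\begin{enumerate}
\item Let $\lambda$ be feasible for~\eqref{D} and let $(f,x_0)$ be an input. If points $x_1,\dots,x_N$ and subgradients $g_i\in\partial f(x_i)$, $0\leq i\leq N$, satisfy
\begin{equation}\label{eq:family}
\inner{g_i}{d_i}=0,\quad\text{where }\ d_i:=\sum_{j=0}^{i-1}\beta_{i,j}g_j+\sum_{j=1}^{i}\gamma_{i,j}(x_j-x_0),\qquad i=1,\dots,N,
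\end{equation}
then $f(x_N)-f_*\leq\omega_\lambda$. Every run of GFOM satisfies~\eqref{eq:family}, so $W_N\leq\val\eqref{D}$.
\item Suppose in addition that $\cF$ is contraction-preserving, that $d\geq2N+2$, and that $x_{N+1}$ is not optimal for some run of GFOM on some input. Then $W_N=\val\eqref{D}$. If this value is finite, it is attained by some $\lambda$, and all methods satisfying~\eqref{eq:family} for that $\lambda$ guarantee $f(x_N)-f_*\leq W_N$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Form $(G,F)$ from the triplets $(x_i,g_i,f(x_i))$ and $(x_*,0,f_*)$. Since $c_k(G,F)\leq0$, $\norm{x_0-x_*}\leq R_x$ and $\alpha,\tau\geq0$, equations~\eqref{eq:lagr} and~\eqref{eq:sup} give
\begin{equation}\label{eq:key}
f(x_N)-f_*-\sum_{i=1}^N\inner{g_i}{d_i}\ \leq\ \mathcal{L}_\lambda(G,F)\ \leq\ \omega_\lambda.
\end{equation}
Under~\eqref{eq:family} the sum vanishes. Along a run, \eqref{eq:run} gives $d_i\in V_i$ and $g_i\perp V_i$, so~\eqref{eq:family} holds.

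2. By Lemma~\ref{lem:proj} and the first part, $\val\eqref{P}\leq W_N\leq\val\eqref{D}$. If $\val\eqref{P}=+\infty$, we are done. Otherwise, Lemma~\ref{lem:slater} allows us to apply Theorem~\ref{thm:mult} with $C=\{(G,F):G\succeq0\}$. We obtain $\lambda$ with $\alpha,\tau\geq0$ and $\sup_C\mathcal{L}_\lambda=\val\eqref{P}$. By~\eqref{eq:sup}, this $\lambda$ is feasible for~\eqref{D} and $\omega_\lambda=\val\eqref{P}$.
\end{proof}

\begin{remark}
The hypothesis in~\cite[Theorem~3]{DT} is that $x_{2N+1}$ is not optimal. It implies the one above, because the spaces $V_i$ are nested and so $f(x_i)$ is nonincreasing along a run.
\end{remark}

A fixed-step member of the family is obtained by solving $d_i=0$ for $x_i$.

\begin{corollary}[{\cite[Corollary~1]{DT}}]\label{cor:fixed}
Let $\cF$ satisfy Assumption~\ref{a:ic}, and let $\lambda$ be feasible for~\eqref{D} with all $\gamma_{i,i}\neq0$. On every input, and for all choices of $g_j\in\partial f(x_j)$, the method
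\begin{equation}\label{eq:fixed}
x_i=x_0-\frac{1}{\gamma_{i,i}}\Biggl(\sum_{j=0}^{i-1}\beta_{i,j}g_j+\sum_{j=1}^{i-1}\gamma_{i,j}(x_j-x_0)\Biggr),\qquad i=1,\dots,N,
\end{equation}
satisfies $f(x_N)-f_*\leq\omega_\lambda$.
\end{corollary}

\begin{proof}
Equation~\eqref{eq:fixed} says that $d_i=0$, so~\eqref{eq:family} holds.
\end{proof}

\begin{remark}
Inequality~\eqref{eq:key} holds for arbitrary points, so it also covers vanishing $\gamma_{i,i}$. Replace the denominators in~\eqref{eq:fixed} by $\gamma_{i,i}+\varepsilon$, which are nonzero for all small $\varepsilon>0$. Then $d_i=\varepsilon(x_0-x_i)$, and convexity gives $\inner{g_i}{d_i}\leq\varepsilon(f(x_0)-f_*)$. The resulting fixed-step method satisfies $f(x_N)-f_*\leq\omega_\lambda+N\varepsilon(f(x_0)-f_*)$.
\end{remark}

\subsection{Example: non-smooth convex minimization}

This example illustrates Lemma~\ref{lem:slater} and is not used in the proof. Let $\cF$ be the class of $M$-Lipschitz convex functions, with $M,R_x>0$, $N\geq1$ and $d\geq2N+2$. A family is $\cF$-interpolable exactly when $f_i\geq f_j+\inner{g_j}{x_i-x_j}$ and $\norm{g_i}^2\leq M^2$ for all $i,j$; an interpolating function is then $\max_j\{f_j+\inner{g_j}{\cdot-x_j}\}$. Hence Assumption~\ref{a:ic} holds and $\cF$ is contraction-preserving.

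Consider the standard hard instance (see, e.g., \cite[Section~3]{ZG1})
\[
f(x)=M\max\Bigl\{\inner{x}{e_1},\dots,\inner{x}{e_d},-\tfrac{R_x}{\sqrt d}\Bigr\},\qquad
x_0=0,\qquad x_*=-\tfrac{R_x}{\sqrt d}\,(1,\dots,1)^\top.
\]
By~\eqref{eq:run}, the choices $x_i=0$ and $g_i=Me_{i+1}$, $0\leq i\leq2N+1$, form a run, and none of its iterates is optimal. So both parts of Theorem~\ref{thm:main} apply.

The Slater point proposed in~\cite[Lemma~6]{DT} is built from the even iterates $x_0,x_2,\dots,x_{2N}$. For this run the columns $x_{2i}-x_0$ vanish, so that Gram matrix is singular, and the argument would need a different run. Truncation works with the run as given. For $N=1$, for instance,
\[
P_0=[\,Me_1\ \ 0\mid x_*\mid x_*\,],\qquad P_1=[\,Me_1\ \ Me_2\mid 0\mid x_*\,].
\]
The kernel of $P_1$ is spanned by $(0,0,1,0)^\top$, which $P_0$ maps to $x_*\neq0$. Thus $G_0+G_1\succ0$.

\section{Conclusion}\label{sec:ccl}

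The subspace-search elimination theorem amounts to the cycle of inequalities
\[
\val\eqref{P}\leq W_N\leq\val\eqref{D}\leq\val\eqref{P}.
\]
The first comes from one projection. The second is weak duality, and its proof applies unchanged to the whole family~\eqref{eq:family}. The third comes from truncating one run. This last step uses neither the contraction property nor the bound on $d$, so it shows that the duality gap is zero for every class that satisfies Assumption~\ref{a:ic} and has a run that is still not optimal after $N+1$ iterations.

\appendix

\section{Proof of Lemma~\ref{lem:proj}}\label{app:proj}

Let $(G,F)$ be feasible for~\eqref{P}. As $d\geq2N+2$, we can write $G=P^\top P$ with $P\in\real^{d\times(2N+2)}$. Setting $x_0=0$ and $g_*=0$, we read from~\eqref{eq:gram} a family $\{(x_i,g_i,f_i)\}_{i\in\I}$, which is $\cF$-interpolable by Assumption~\ref{a:ic}.

Let $\Pi$ be the orthogonal projection onto $\spn\{g_0,\dots,g_N\}$, and put $\hat x_i:=\Pi x_i$ for all $i\in\I$. Since $\Pi$ is nonexpansive, symmetric and fixes each $g_j$, conditions~\eqref{eq:contr} hold. Hence some $\hat f\in\cF$ interpolates $\{(\hat x_i,g_i,f_i)\}_{i\in\I}$. We have $\hat x_0=0$, $g_*=0$ and $\norm{\hat x_*}\leq\norm{x_*}\leq R_x$, so $(\hat f,0)$ is an input with minimal value $f_*$.

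By the constraints of~\eqref{P}, the vectors $g_0,\dots,g_N$ are pairwise orthogonal, and $\inner{g_j}{\hat x_i}=\inner{g_j}{x_i}=0$ for $1\leq i\leq j\leq N$. As $\hat x_i$ lies in their span, it lies in $\spn\{g_0,\dots,g_{i-1}\}$. By~\eqref{eq:run}, the pairs $(\hat x_i,g_i)$ form a run, and therefore $f_N-f_*\leq W_N$.\qed

\section{Proof of Lemma~\ref{lem:slater}}\label{app:slater}

Each $S_m$ is interpolated by $f$ and has $\norm{x_0-x_*}\leq R_x$. Its orthogonality constraints of index $(i,j)$ hold by~\eqref{eq:run} if $i\leq m$, and because the $i$th gradient is zero if $i>m$. So each $(G_m,F_m)$ is feasible for~\eqref{P}, and so is their average.

Let $V:=\spn\{g_0,\dots,g_N\}$. The set $x_0+V$ contains $x_0,\dots,x_N$, but it contains no minimizer of $f$, since $x_{N+1}$ is not optimal. Hence $x_*-x_0\notin V$, and the orthogonal vectors $g_0,\dots,g_N$ are nonzero.

Suppose $u^\top\bar Gu=0$, where $u=(s_0,\dots,s_N,t_1,\dots,t_{N+1})^\top$. Then $\sum_m\norm{P_mu}^2=0$, so for $m=0,\dots,N$,
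\[
0=P_mu=\underbrace{\sum_{i=0}^m s_ig_i+\sum_{i=1}^m t_i(x_i-x_0)}_{\in V}\ +\ (t_{m+1}+\dots+t_{N+1})(x_*-x_0).
\]
Since $x_*-x_0\notin V$, all the sums $t_{m+1}+\dots+t_{N+1}$ vanish, and so $t=0$. The case $m=N$ now reads $\sum_{i=0}^Ns_ig_i=0$, and so $s=0$. Thus $\bar G\succ0$.\qed

\end{document}
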